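# A short proof of the convergence rate for sentiment analysis with covariate-assisted word embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Dai and Wang established a fast convergence rate for margin-based ordinal regression with covariate-assisted word embeddings. Their proof combines entropy bounds on penalty balls, a double peeling of the model, and a chaining inequality. This article gives a short, self-contained proof that needs none of these. We count the sign patterns of the model on a single grid, and an inequality in two real variables turns the count into a deviation bound over the whole model. The resulting constants do not depend on the embeddings, the word frequencies or the size of the parameters. We also make explicit a truncation convention and a constant that the original argument leaves implicit, and show by examples that neither can be dropped in general.

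**MSC2020 subject classifications:** Primary 62H30.

**Keywords and phrases:** Fast rates, ordinal regression, sign patterns, symmetrization, word embeddings.

## 1. Introduction

The sentiment carried by a word often depends on who writes it. Xu, Dai and Wang [1] model this by rescaling a pre-trained embedding with factors indexed by the writer's covariates, and fit the factors by penalized hinge-loss ordinal regression. Their main theorem is an exponential probability bound for the regret, with a rate governed by the number of parameters.

The proof in [1] follows the scheme of Shen and Wang [2]. It splits each penalty ball according to the signs and sizes of the intercepts, derives Lipschitz estimates for the multilinear parametrization, and bounds the metric entropy. It then slices the model by both risk and penalty, applies the chaining inequality of Shen and Wong [3] to every slice, and sums a double series. We know of no other proof. General oracle inequalities for clipped estimators, such as [4], suggest another route, but they rest on Talagrand's inequality and still need a complexity estimate.

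In this paper, we use only two features of the model: its values are polynomials in the parameters, and its components are ordered. The ordering makes the truncated loss the area of a planar region whose horizontal and vertical sections are intervals. One grid measures this area accurately, and the grid points in the region form a sign pattern of polynomials. Counting patterns covers the entire unbounded model at once, so there is no slicing by penalty and no special treatment of intercepts. Keeping a variance term inside the supremum removes the slicing by risk. The theorem then follows by comparing the estimator with a single approximant.

The tools have clear precedents. Exchanging a sample with an independent copy is due to Vapnik and Chervonenkis [5], and exponential-moment and offset versions appear in [6, 7, 8]. Lemma 1 below is a uniform Bernstein inequality of a known kind. Its closest relatives are [9, Theorem 6] and [10, Lemma 21], and the latter also combines a two-variable inequality with sample swapping. Lemma 2 is Warren's bound [11] with a different constant. We prove it for completeness, using perturbation devices familiar from real algebraic geometry [12]. Warren's bound was applied to polynomially parametrized classifiers in [13] and to tensor models in [14], and subgraph counting gives relative deviation bounds in [15]. The contribution here is the reduction of the theorem of [1] to these two elementary facts.

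Section 2 recalls the estimator, and Section 3 states the theorem and compares it with the statement in [1]. Section 4 gives two examples concerning that statement, and Section 5 concludes. The lemmas and proofs are in the Appendix.

## 2. Methodology

### 2.1. Preambles

An observation $z=(x,t,y)$ consists of covariates $x\in\prod_{l=1}^L\{1,\dots,m_l\}$, a document $t$, and a sentiment level $y\in\{1,\dots,K\}$. The sample $z_1,\dots,z_n$ is independent with common law $P$. We write $Pg$ and $P_ng$ for the population and sample means of $g$.

Let $\operatorname{sgn}(u)$ be $1$ for $u>0$ and $-1$ otherwise, and put $s_k=\operatorname{sgn}(y-k)$. Let $V(u)=(1-u)_+$ and $V^T=\min(V,T)$. For $f=(f_1,\dots,f_{K-1})$, define
$$
\bar V_f(z)=\frac1{K-1}\sum_{k=1}^{K-1}V\big(s_kf_k(x,t)\big),
$$
and define $\bar V^T_f$ in the same way from $V^T$.

### 2.2. Covariate-assisted word embeddings

Let $\boldsymbol E\in\mathbb R^{p\times d}$ be a fixed embedding matrix and $B(t)\in\mathbb R^d$ the vector of word frequencies. The model $\mathcal F$ of [1] consists of the functions
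$$
f_k(x,t)=\beta^\top\boldsymbol E\big(B(t)\circ w^{(1)}_{x_1}\circ\cdots\circ w^{(L)}_{x_L}\big)+\beta_{0,k}(x),
\qquad \beta_{0,1}(x)\ge\cdots\ge\beta_{0,K-1}(x),
$$
where $\circ$ is the entrywise product. Collect the vectors $w^{(l)}_j\in\mathbb R^d$ in a matrix $W$. Regarding each $f\in\mathcal F$ as given with its parameters, set $J(f)=\|\beta\|_2^2+\|W\|_F^2$. The estimator is any global minimizer
$$
\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\big\{P_n\bar V_f+\lambda J(f)\big\}. \tag{2.1}
$$
Put
$$
D_1=\max\Big\{p+d\sum_{l=1}^Lm_l,\ K\prod_{l=1}^Lm_l\Big\}.
$$
The model has at most $2D_1$ parameters, and each value $f_k(x,t)$ is a polynomial in them of degree at most $L+1$.

## 3. Theory

Let $f^0$ be the ideal sentiment function, whose $k$-th component has the sign of the Bayes rule for $s_k$. The regret is
$$
e(f,f^0)=\frac1{K-1}\sum_{k=1}^{K-1}P\big(\operatorname{sgn}f_k\ne\operatorname{sgn}f^0_k\big).
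$$
The excess risks are $e_V(f,f^0)=P(\bar V_f-\bar V_{f^0})$ and $e_{V^T}(f,f^0)=P(\bar V^T_f-\bar V^T_{f^0})$. The two assumptions are those of [1].

**Assumption A.** Given $\xi_n>0$, some $f^*\in\mathcal F$ satisfies $e_V(f^*,f^0)\le\xi_n$.

As in the proof in [1], we put $J^*=J(f^*)$, and truncation leaves the losses of $f^0$ and $f^*$ unchanged:
$$
V(s_kf^0_k)\le T\quad\text{and}\quad V(s_kf^*_k)\le T\qquad\text{almost surely, for all }k. \tag{3.1}
$$

**Assumption B.** For some $\alpha>0$, $0\le\gamma\le1$ and $a_1,a_2,r_0>0$, the following holds. If $0<r\le r_0$, $f\in\mathcal F$ and $e_{V^T}(f,f^0)\le r$, then
$$
e(f,f^0)\le a_1r^\alpha,\qquad \operatorname{Var}\big(\bar V^T_f-\bar V_{f^0}\big)\le a_2r^\gamma .
$$

This assumption remains true when $a_1$ is enlarged. The rate is expressed through
$$
\epsilon_n^2=\big(D_1n^{-1}\log(n/D_1)\big)^{1/(2-\gamma)},\qquad \delta_n^2=\min(\epsilon_n^2+2\xi_n,1).
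$$

**Theorem 1.** *Let Assumptions A–B hold with $T$ as in (3.1), and let $n\ge2D_1$. There are constants $C\ge1$ and $a_3>0$, depending only on $a_2,\gamma,r_0,T$ and $L$, such that*
$$
\mathbb P\big(e_{V^T}(\hat f,f^0)\ge r\big)\le\exp(-a_3nr^{2-\gamma})
\quad\text{for all } r\ge\max(C\epsilon_n^2,\,2\xi_n,\,4\lambda J^*). \tag{3.2}
$$
*In particular, take the constant $a_1$ of Assumption B at the enlarged value $\bar a_1=2C^\alpha\max(a_1,r_0^{-\alpha},1)$. Whenever $\delta_n^2\ge4\lambda J^*$,*
$$
\mathbb P\big(e(\hat f,f^0)\ge\bar a_1\delta_n^{2\alpha}\big)\le\exp\big(-a_3n(\lambda J^*)^{2-\gamma}\big). \tag{3.3}
$$

**Corollary 1.** *In the setting of Theorem 1, if $\delta_n^2\ge4\lambda J^*$, then $e(\hat f,f^0)=O_p(\delta_n^{2\alpha})$ and $\mathbb E\,e(\hat f,f^0)=O(\delta_n^{2\alpha})$.*

Inequality (3.3) is the bound of [1, Theorem 1], with the prefactor $3.5$ replaced by $1$. The quantities $p,d,K,m_l$ and $J^*$ may vary with $n$, and no bound on $\boldsymbol E$ or $B(t)$ is assumed. Corollary 1 does without the lower bound on $\lambda J^*$ required in [1, Corollary 1].

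Four points of comparison with the printed statement need to be recorded.

1. **The definition of $J^*$.** The statement in [1] defines $J^*$ as the least penalty of a function having the signs of $f^0$. The scaling $(\beta,W,\beta_0)\mapsto(c\beta,cW,c^{L+1}\beta_0)$, $c>0$, preserves signs. So this minimum is zero whenever it exists, and the printed bound then holds trivially. We prove the substantive version, with the definition $J^*=J(f^*)$ used in the proof there.

2. **The truncation level.** Only the first half of (3.1) is stated in [1]. The second half is used in its display (5.2), where the loss of $f^*$ is replaced by its truncation, and it is explicit in [2, Assumption A]. Example 1 shows that the theorem is false if it is simply deleted. Remark 1 gives the bound that holds without it.

3. **The constant in the threshold.** The statement in [1] writes $a_1$ for $\bar a_1$, although its entropy bound contains an unspecified constant. Example 2 shows that the enlargement is necessary if $a_3$ is to be independent of the dimension. Remark 2 shows that it is unnecessary for a fixed model and a fixed law of finite support. For other fixed laws, we do not claim (3.3) with the smallest admissible $a_1$.

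4. **The sample size.** The rate is meaningful only for $n>D_1$. For $n<2D_1$, the bound of [1] exceeds $1$ once $a_3\le1/D_1$, since $\lambda J^*\le1/4$. Thus the condition $n\ge2D_1$ loses nothing for a fixed model.

## 4. Examples

This section concerns only the formulation of the theorem and is not used in its proof. Take $K=2$, $L=m_1=p=1$ and $\boldsymbol E=(1,\dots,1)$. Then $D_1=d+1$ and $f=\theta^\top B+\beta_0$ with $\theta=\beta w$. Moreover $J(f)\ge2\|\theta\|_2$, and we parametrize $f^*$ so that equality holds. In both examples $\lambda=\delta_n^2/(4J^*)$.

### 4.1. The truncation level

**Example 1.** Let $d=2$. Let $(B,s_1)$ equal $((0,0),1)$ with probability $1/2$, equal $((1,0),-1)$ with probability $1/4$, and equal $((j,1),1)$ with probability $cj^{-3}$ for $j\ge1$, where $c$ normalizes the law. Take $f^0=s_1$ and $T=1$. Then $f^0$ has zero loss, and Assumption B holds with all constants equal to $1$.

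The function $1-2B_1+bB_2$ has excess risk of order $1/b$, so Assumption A holds. Let $f^*$ correspond to $b=\sqrt n$, and let $\xi_n$ be its excess risk. Then $\xi_n\asymp n^{-1/2}$, $J^*\asymp n^{1/2}$ and $\lambda\asymp n^{-1}$. Only the second half of (3.1) fails, and (3.3) would make $\mathbb P(e(\hat f,f^0)\ge1/4)$ exponentially small in $\sqrt n$.

For large $n$, with probability at least $cn^{-6}/2$, the first observation has $B=(n^2,1)$ and the sample proportions of $(0,0)$ and $(1,0)$ are within $0.01$ of their means. Comparison with $f\equiv1$ then bounds the minimum in (2.1) by $0.52$. Hence $\|\hat\theta\|_2=O(n)$, and the first observation has loss at most $n$.

Suppose that $\hat f$ classifies both $(0,0)$ and $(1,0)$ correctly, so that $0<\hat\beta_0\le-\hat\theta_1$. The loss of the first observation is at least $(n^2-1)|\hat\theta_1|-|\hat\theta_2|$, which forces $|\hat\theta_1|=O(1/n)$. Thus $|\hat f|=O(1/n)$ at both points, and $P_n\bar V_{\hat f}\ge0.73-O(1/n)$, a contradiction. Therefore $\mathbb P(e(\hat f,f^0)\ge1/4)\ge cn^{-6}/2$.

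### 4.2. The constant in the threshold

**Example 2.** Fix a large integer $b$, and let $n=bd$ and $\mu=(6b)^{-1/2}$. Each document is one uniformly chosen word. Given $\sigma\in\{-1,1\}^d$, word $j$ receives the label $s_1=\sigma_j$ with probability $(1+\mu)/2$. Take $f^*=f^0=\sigma^\top B$, $T=2$ and $\xi_n=1/n$.

If $\tilde f$ is $f$ clipped to $[-1,1]$, then $\bar V^T_f-\bar V_{f^0}=s_1(f^0-\tilde f)$, with mean $\mu P|f^0-\tilde f|$. So Assumption B holds with $\alpha=\gamma=r_0=1$, $a_1=1/\mu$ and $a_2=2/\mu$. As $d\to\infty$, we have $a_1\delta_n^2\to\sqrt{6/b}\,\log b<1/8$ and $n\lambda J^*\to\infty$.

We now use Assouad's argument. Changing one coordinate of $\sigma$ gives two sample laws with Kullback–Leibler divergence
$$
b\mu\log\frac{1+\mu}{1-\mu}\le3b\mu^2=\frac12 .
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over $\sigma$, any estimator therefore gets each sign wrong with probability at least $1/4$. For some $\sigma$ we obtain $\mathbb E\,e(\hat f,f^0)\ge1/4$, and hence $\mathbb P(e(\hat f,f^0)\ge1/8)\ge1/8$. Thus (3.3) with $a_1$ in place of $\bar a_1$ fails for any prefactor and any $a_3>0$ independent of $d$.

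## 5. Summary

The convergence rate of the covariate-assisted estimator follows from one count of sign patterns and one symmetrization. The penalty enters only through its nonnegativity and its value at $f^*$. The same proof therefore covers any nonnegative penalty, and any ordered family of sentiment functions that are polynomials of bounded degree in their parameters.

## Appendix

Put $g_f=\bar V^T_f-\bar V^T_{f^0}$, so that $|g_f|\le T$ and $Pg_f=e_{V^T}(f,f^0)$. By continuity, suprema over $\mathcal F$ may be taken over a countable dense set of parameters, so they are measurable.

For a class $\mathcal U$ of functions, let $N(\eta,\mathcal U)$ be the least $N$ with the following property. Given any $2n$ points, there are at most $N$ members of $\mathcal U$ such that every member is within $\eta$ of one of them at all these points.

**Lemma 1.** *If $|u|\le1/8$ for all $u\in\mathcal U$, then for $\eta,\tau>0$,*
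$$
\mathbb P\Big(\sup_{u\in\mathcal U}\{Pu-P_nu-8Pu^2\}\ge4\eta+\tau\Big)\le N(\eta,\mathcal U)\,\mathrm e^{-n\tau}.
$$

**Proof of Lemma 1.** Let $\psi(a,b)=b-a-8b^2$ for $|a|,|b|\le1/8$. Since $\cosh v\le\mathrm e^{v^2/2}$ and $|1-4(a+b)|\le2$,
$$
\frac{\mathrm e^{\psi(a,b)}+\mathrm e^{\psi(b,a)}}2
=\mathrm e^{-4(a^2+b^2)}\cosh\big((b-a)(1-4(a+b))\big)
\le\mathrm e^{-4(a^2+b^2)+2(b-a)^2}\le1. \tag{A.1}
$$
Let $S$ be the supremum in the statement, and let $z_1',\dots,z_n'$ be an independent copy of the sample. Jensen's inequality with respect to the copy gives
$$
\mathbb E\,\mathrm e^{nS}\le\mathbb E\sup_{u\in\mathcal U}\prod_{i=1}^n\mathrm e^{\psi(u(z_i),u(z_i'))}.
$$
The right side is unchanged if each pair $(z_i,z_i')$ is swapped according to an independent fair coin. Condition on the $2n$ points and choose at most $N(\eta,\mathcal U)$ representatives on them. Replacing $u$ by its representative changes each $\psi$ by at most $4\eta$, because $|\partial_a\psi|=1$ and $|\partial_b\psi|\le3$. For each representative, the product has mean at most $1$ over the coins, by (A.1). Hence $\mathbb E\,\mathrm e^{nS}\le N(\eta,\mathcal U)\,\mathrm e^{4n\eta}$, and Markov's inequality finishes the proof. □

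**Lemma 2** (Warren's bound). *Let $Q_1,\dots,Q_M$ be polynomials of degree at most $q$ on $\mathbb R^D$, where $q\ge1$ and $M\ge D$. The vector $(\operatorname{sgn}Q_i(\theta))_{i\le M}$ takes at most $(17qM/D)^D$ values.*

**Proof of Lemma 2.** For each value $\sigma$, fix a point $\theta_\sigma$ attaining it. Choose constants $0<c_i<c_i'$ smaller than all the positive numbers among the $Q_i(\theta_\sigma)$, and put
$$
H_{i,-1}=Q_i-c_i,\qquad H_{i,1}=c_i'-Q_i .
$$
The closed sets $S_\sigma=\{\theta:H_{i,\sigma_i}(\theta)\le0\text{ for all }i\}$ are pairwise disjoint, and $\theta_\sigma\in S_\sigma$. A polynomial image of $\mathbb R^D$ in $\mathbb R^{D+1}$ has measure zero. We can therefore choose the constants so that no $D+1$ of the $2M$ polynomials $H_{i,\pm1}$ have a common zero.

Let $\Phi(\theta)=\sum_{j=1}^D\theta_j^{2q+2}$. For $\rho>0$, let $\theta_{\sigma,\rho}$ minimize the coercive $C^1$ function
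$$
\sum_{i=1}^M(H_{i,\sigma_i})_+^2+\rho\Phi .
$$
The minimum is at most $\rho\Phi(\theta_\sigma)$. So the minimizers stay bounded, and along a common sequence $\rho\to0$ each $\theta_{\sigma,\rho}$ converges to a point of $S_\sigma$. At that point, all but at most $D$ of the $H_{i,\sigma_i}$ are strictly negative. We may thus fix $\rho$ such that the points $\theta_{\sigma,\rho}$ are distinct and at most $D$ of the $H_{i,\sigma_i}$ are positive at each. Each of these points is then a critical point of a polynomial
$$
\sum_{H\in\mathcal H}H^2+\rho\Phi, \tag{A.2}
$$
where $\mathcal H$ is a selection of at most $D$ of the $H_{i,\pm1}$. The number of selections is $\sum_{j\le D}\binom{2M}{j}\le(2\mathrm eM/D)^D$.

On the critical set of (A.2), each $\theta_j^{2q+1}$ equals a polynomial of degree at most $2q-1$. By induction on the total degree, every polynomial agrees on this set with a combination of the $(2q+1)^D$ monomials whose exponents are all at most $2q$. Polynomials interpolate arbitrary values on finite sets, so the critical set has at most $(2q+1)^D$ points. Multiply the two counts and use $2\mathrm e(2q+1)\le17q$. □

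**Lemma 3.** *Let $\nu=n/D_1\ge2$ and $\mathcal G=\{\pm(g_f-Pg_f):f\in\mathcal F\}$. Then $N(5T/\nu,\mathcal G)\le\nu^{c_LD_1}$, where $c_L=13+2\log_2(17(L+1))$.*

**Proof of Lemma 3.** For $f\in\mathcal F$ and a point $z$, the number $\bar V^T_f(z)/T$ is the area of
$$
G_f(z)=\big\{(v,w)\in(0,1]^2:\ 1-s_kf_k(x,t)-Tw>0\ \text{ for }k=\lceil(K-1)v\rceil\big\}.
$$
The vertical sections of this region are intervals. So are the horizontal ones: the ordering of the $f_k$ makes $1-s_kf_k$ nondecreasing on $k<y$ and nonincreasing on $k\ge y$.

Let $m=\lceil\nu\rceil$ and $\Gamma=\{1/m,2/m,\dots,1\}$. The length of a subinterval of $(0,1]$ is within $1/m$ of the fraction of $\Gamma$ that it contains. Apply this first vertically and then horizontally. It follows that the area of $G_f(z)$ is within $2/m$ of the fraction of $\Gamma^2$ that it contains.

Now fix $2n$ points. Group the members $\pm(g_f-Pg_f)$ of $\mathcal G$ according to

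- the sign $\pm$;
- which of $m$ equal subintervals of $[0,T]$ contains $P\bar V^T_f$;
- the sets $G_f(z)\cap\Gamma^2$ at the $2n$ points.

Two members of one group differ by at most $4T/m+T/m\le5T/\nu$ at each point. The sets in the last item are determined by the signs of $2nm^2$ polynomials of degree at most $L+1$ in $2D_1$ variables, some possibly unused. By Lemma 2, the number of groups is at most
$$
2m\big(17(L+1)\nu m^2\big)^{2D_1}\le\nu^{c_LD_1},
$$
where we used $2\le\nu$ and $m\le\nu^2$. □

**Proof of Theorem 1.** Let $\bar a_2=\max(a_2,T^2r_0^{-\gamma})$. Assumption B and $|g_f|\le T$ give
$$
\operatorname{Var}(g_f)\le\bar a_2\max(Pg_f,r)^\gamma\qquad\text{for all }f\in\mathcal F,\ r>0. \tag{A.3}
$$
Set
$$
A=\max(256\bar a_2,16T^{2-\gamma}),\qquad a_3=\frac1{128A},\qquad C=\max(1,\,c_L/a_3,\,2560T).
$$
Let $r$ be as in (3.2). We may assume $r\le T$, since otherwise the event in (3.2) is empty. As $r\ge C\epsilon_n^2$ and $\epsilon_n^2\ge\nu^{-1}\log\nu\ge1/(2\nu)$, we have
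$$
c_LD_1\log\nu\le a_3nr^{2-\gamma},\qquad 20T/\nu\le r/64. \tag{A.4}
$$

Put $\kappa=r^{1-\gamma}/A$. The functions in $\kappa\mathcal G$ are bounded by $2T\kappa\le1/8$. Apply Lemma 1 to them with $\eta=5\kappa T/\nu$ and $\tau=\kappa r/64=2a_3r^{2-\gamma}$. By Lemma 3 and (A.4), the exceptional event has probability at most $\exp(-a_3nr^{2-\gamma})$. Outside it, by (A.3) and (A.4), every $f\in\mathcal F$ satisfies
$$
|P_ng_f-Pg_f|\le8\kappa\operatorname{Var}(g_f)+\frac{20T}\nu+\frac r{64}\le\frac1{16}\max(Pg_f,r). \tag{A.5}
$$

By (3.1), $\bar V^T_{f^*}=\bar V_{f^*}$ almost surely and $Pg_{f^*}\le\xi_n\le r/2$. Since $V^T\le V$ and $J\ge0$, the definition (2.1) gives $P_ng_{\hat f}\le P_ng_{f^*}+\lambda J^*$. If (A.5) held and $Pg_{\hat f}\ge r$, we would obtain
$$
\frac{15}{16}r\le P_ng_{\hat f}\le P_ng_{f^*}+\lambda J^*\le\frac r2+\frac r{16}+\frac r4=\frac{13}{16}r, \tag{A.6}
$$
which is impossible. This proves (3.2).

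For (3.3), the event is empty if $\delta_n=1$, because the regret is at most $1<\bar a_1$. Otherwise $r=C\delta_n^2$ is admissible in (3.2), and $r\ge\lambda J^*$. Assumption B and $e(\hat f,f^0)\le1$ show that $Pg_{\hat f}<r$ implies
$$
e(\hat f,f^0)\le\max(a_1,r_0^{-\alpha})\,r^\alpha<\bar a_1\delta_n^{2\alpha}.
$$
Thus (3.3) follows from (3.2). □

**Proof of Corollary 1.** We may assume $\delta_n<1$. For $v\ge1$, take $r=vC\delta_n^2$ in (3.2). Then $a_3nr^{2-\gamma}\ge vc_LD_1\log\nu\ge v$, so the last step above gives
$$
\mathbb P\big(e(\hat f,f^0)\ge\bar a_1v^\alpha\delta_n^{2\alpha}\big)\le\mathrm e^{-v}.
$$
This is the first claim, and integrating the tail gives the second. □

**Remark 1.** Suppose the second half of (3.1) is dropped, and let $h=\bar V_{f^*}-\bar V^T_{f^*}\ge0$. The comparison becomes $P_ng_{\hat f}\le P_ng_{f^*}+P_nh+\lambda J^*$, while $Pg_{f^*}+Ph\le r/2$. The right end of (A.6) gains the term $P_nh-Ph$. Hence (3.2) holds with $\mathbb P(P_nh-Ph\ge r/8)$ added to its right side.

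If $h\le T^*$ for a constant $T^*$ and $Pg_{f^*}\ge0$, then $\operatorname{Var}(h)\le T^*r/2$. Bernstein's inequality bounds the added term by $\exp(-nr/(70T^*))$. In that case (3.3) holds with prefactor $2$, and with $a_3$ depending also on $T^*$.

**Remark 2.** Suppose the model and $P$ are fixed and $z$ takes $S<\infty$ values, as happens for documents of bounded length over a finite vocabulary. Let $\Delta$ be the maximum of $|P_n\{z\}/P\{z\}-1|$ over the support. Then
$$
|P_ng_f-Pg_f|\le\Delta\,P|g_f-Pg_f|\le\Delta\operatorname{Var}(g_f)^{1/2}.
$$
By (A.3), the final bound in (A.5) holds as soon as $\Delta\le r^{1-\gamma/2}/(16\sqrt{\bar a_2})$. By Hoeffding's inequality, this fails with probability at most $2S\exp(-cnr^{2-\gamma})$ for every $r>0$, where $c>0$ does not depend on $n$ or $r$.

Now let $4\lambda J^*\le\delta_n^2<\min(r_0,1)$, so that Assumption B applies at $r=\delta_n^2$. On the good event, (A.6) gives $Pg_{\hat f}<\delta_n^2$, and hence $e(\hat f,f^0)<a_1\delta_n^{2\alpha}$. Raising a probability to the power $1/\log(3S)$ can only increase it. With $a_3=c/\log(3S)$ and the original $a_1$, we therefore get
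$$
\mathbb P\big(e(\hat f,f^0)\ge a_1\delta_n^{2\alpha}\big)\le3.5\exp\big(-a_3n(\lambda J^*)^{2-\gamma}\big).
$$

## References

[1] Xu, S., Dai, B., and Wang, J. (2021). Sentiment analysis with covariate-assisted word embeddings. *Electronic Journal of Statistics*, 15(1), 3015–3039.

[2] Shen, X., and Wang, L. (2007). Generalization error for multi-class margin classification. *Electronic Journal of Statistics*, 1, 307–330.

[3] Shen, X., and Wong, W. H. (1994). Convergence rate of sieve estimates. *The Annals of Statistics*, 22(2), 580–615.

[4] Steinwart, I., Hush, D., and Scovel, C. (2006). An oracle inequality for clipped regularized risk minimizers. *Advances in Neural Information Processing Systems*, 19.

[5] Vapnik, V. N., and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 264–280.

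[6] Catoni, O. (2004). Improved Vapnik Cervonenkis bounds. *arXiv preprint* math/0410280.

[7] Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *arXiv preprint* arXiv:1502.06134.

[8] Zhivotovskiy, N., and Hanneke, S. (2016). Localization of VC classes: Beyond local Rademacher complexities. *arXiv preprint* arXiv:1606.00922.

[9] Maurer, A., and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *arXiv preprint* arXiv:0907.3740.

[10] Li, Y., Han, H., and Jun, K.-S. (2026). Sign betting for misspecified regression: Variance adaptivity and optimal approximation. *arXiv preprint* arXiv:2610.20903.

[11] Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133(1), 167–178.

[12] Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

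[13] Goldberg, P. W., and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 131–148.

[14] Khavari, B., and Rabusseau, G. (2021). Lower and upper bounds on the VC-dimension of tensor network models. *arXiv preprint* arXiv:2106.11827.

[15] Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. *arXiv preprint* arXiv:2607.11719.
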